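# What Exactness Adds to Higher-Order Approximation Fixpoint Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In higher-order Approximation Fixpoint Theory, a variable occurring only in the body of a rule may range over all approximate elements (Charalambidis et al. 2018) or over the exact ones (Pollaci et al. 2024). We determine how this choice affects the relations on individuals defined under the well-founded semantics. Suppose exactness is imposed up to a finite order $k$ only. Then programs of arbitrary order decide precisely the queries of higher-order fixpoint logic over objects of order at most $k$. On infinite databases we also characterize the three-valued queries: their true and false parts are any two $\Sigma^{k+1}_1$ queries (with a well-foundedness condition if $k=0$) that this logic separates. Over the natural numbers, the older approximator therefore makes true exactly the $\Sigma^1_2$ sets, at every order from two upwards. For the newer one, the order of the body-only variables induces a strict hierarchy there, even when the order of the predicates is unbounded.

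**Keywords:** Approximation fixpoint theory, Higher-order logic programming, Well-founded semantics, Expressive power.

## 1 Introduction

Approximation Fixpoint Theory (AFT) obtains the semantics of a non-monotonic formalism from a monotone operator, the *approximator*, on a space of partial objects (Denecker et al. 2000, 2004). In a higher-order logic program, a partially known predicate can be passed as an argument to another. Charalambidis et al. (2018) therefore interpret predicates in a hierarchy of precision-monotone functions over the three truth values. Pollaci et al. (2024) derive this hierarchy from a Cartesian closed category and single out its *exact* elements, which represent two-valued objects.

With exactness at hand, Pollaci et al. make one change to the approximator. Call a variable *local* if it occurs in the body of a rule but not in its head. The older approximator lets local variables range over the whole approximation space, so the rule $\mathsf p\leftarrow \mathsf R,\ {\sim}\mathsf R$ leaves $\mathsf p$ undefined. The newer one lets them range over exact elements, and makes $\mathsf p$ false.

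We ask whether this change was necessary in a strong sense: *can quantification over exact elements be programmed, and if not, what can be defined without it?* There are reasons to expect that it can. Every two-valued object has a representative in the approximation space, so the older quantifier already inspects all of them. Moreover, a program may use recursion, negation, and auxiliary predicates of any order.

To answer the question, we consider approximators $\Psi^k$ that impose exactness on the local variables of order at most $k$. The older approximator is $\Psi^0$ and the newer one is $\Psi^\infty$. The *rank* of a program is the largest order of a local variable. On programs of rank at most $k$, the approximators $\Psi^k$ and $\Psi^\infty$ coincide.

The closest earlier results concern other settings. Over the natural numbers, first-order programs define the $\Pi^1_1$ sets under the well-founded semantics (Schlipf 1995). On finite databases, Charalambidis et al. (2025) show that programs of order $n+1$ capture $n$-EXPTIME for $n\ge1$, and that local predicate variables can be eliminated. They use the semantics of Bogaerts et al. (2024), in which application itself ranges over all two-valued completions of the argument. For higher-order Horn clauses, which have no negation in bodies, Ong and Wagner (2019) prove that standard and Henkin satisfiability agree. Our use of logical relations, and of top elements as existential witnesses, has a precedent in their work. Higher-order fixpoint logic (HFL) is due to Viswanathan and Viswanathan (2004), and Kobayashi (2021) surveys its connection with Horn clauses. Tsukada (2020) studies fixpoint logics with arithmetic within the analytical hierarchy, and we claim no novelty for the bound on HFL that follows from our results.

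Our contributions concern well-founded models, output predicates on individuals, and finite $k$.

1. On all databases, the two-valued queries defined under $\Psi^k$ are those of a fixpoint logic $\mathrm{HFL}_k$, and programs of rank at most $k$ suffice (Theorem 1). Quantifiers over approximate elements thus add no two-valued query.
2. On infinite databases, the queries made true under $\Psi^k$ form a class $\Gamma_k$ that is already reached at order $k+2$ (Theorem 2). Together with Theorem 1, this determines all three-valued queries on such databases (Theorem 3).
3. Over the natural numbers, exact quantification of order $k+1$ cannot be programmed from exact quantification of lower order and approximate quantification of all orders (Corollary 2).

Section 2 recalls the semantics and the logics we need. Section 3 treats two-valued queries, and Section 4 proves the collapse on infinite databases. In Section 5 we combine the two results and compare the approximators. Section 6 concludes.

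## 2 Preliminaries

In this section, we present the approximation spaces (Section 2.1), the well-founded semantics (Section 2.2), and the logics used to measure it (Section 2.3). We work in ZFC.

### 2.1 Approximation Spaces and Exact Elements

The types are $\rho::=\iota\mid\pi$, where $\pi::=o\mid\rho\to\pi$ are the *predicate types*. The type $\iota$ has order $0$. The order of $\rho_1\to\dots\to\rho_n\to o$ is the least positive integer exceeding the orders of all $\rho_i$. We write $a\,\vec x$ for application to a full tuple of arguments, and extend relations to tuples componentwise.

Fix a non-empty set $D$. The two-valued semantics is given by $E_\iota=D$, $E_o=\{\mathbf f,\mathbf t\}$, and the set $E_{\rho\to\pi}$ of all functions from $E_\rho$ to $E_\pi$. The *approximation spaces*, with their precision order $\le$, are:

- $A_\iota=D$, ordered by equality;
- $A_o=\{\mathbf u,\mathbf f,\mathbf t\}$, with $\mathbf u$ below the incomparable values $\mathbf f$ and $\mathbf t$;
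- $A_{\rho\to\pi}$, the monotone functions from $A_\rho$ to $A_\pi$, ordered pointwise.

The least element of $A_\pi$ is $\bot$. The letter $v$ ranges over $\{\mathbf t,\mathbf f\}$, and $\neg v$ is the opposite value.

Individuals, $\mathbf t$ and $\mathbf f$ are *exact*, and a function is exact if it preserves exactness. We use two facts from Pollaci et al. (2024, Section 3). First, there is a surjection $\mathfrak p$ from the exact elements of $A_\rho$ onto $E_\rho$, which is the identity at $\iota$ and $o$ and satisfies $\mathfrak p(a\,x)=\mathfrak p(a)(\mathfrak p(x))$. Second, an element above an exact element is exact and has the same projection.

Two individuals are *compatible* if they are equal. Two elements $x,y$ of a predicate type are compatible if there is no $\vec z$ with $\{x\,\vec z,\ y\,\vec z\}=\{\mathbf t,\mathbf f\}$. The second part of the next lemma adapts the density argument for total functionals (see Berger 1993).

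**Lemma 1.** *(1) If $\vec x$ and $\vec y$ are compatible, then so are $a\,\vec x$ and $a\,\vec y$. (2) Every element lies below an exact one.*

*Proof.* (1) The pointwise joins form a common upper bound of $\vec x$ and $\vec y$, and $a$ is monotone.

(2) We use induction on the type. Exact elements $x,y$ of an argument type with the same projection are compatible. Indeed, any $\vec z$ lies below an exact $\vec w$, and both $x\,\vec z$ and $y\,\vec z$ lie below $x\,\vec w=y\,\vec w$.

Given $a\in A_\pi$, put $b\,\vec x=a\,\vec x$ if $\vec x$ is not exact. For exact $\vec x$, put $b\,\vec x=\mathbf t$ if $a\,\vec y=\mathbf t$ for some exact $\vec y$ with the same projection, and $b\,\vec x=\mathbf f$ otherwise. By (1), $a\le b$ pointwise. Let $\vec x\le\vec y$. If $\vec x$ is exact, then $b\,\vec x=b\,\vec y$. Otherwise, $b\,\vec x=a\,\vec x\le a\,\vec y\le b\,\vec y$. So $b$ is monotone, and it is exact by construction. ∎

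Given relations at the base types of two typed families, the *logical relation* they generate relates two functions if these send related arguments to related results. At $\iota$ we always take equality. An applicative term has related values whenever its constants and variables do.

### 2.2 Programs and Well-Founded Models

A *database* is a two-valued structure, with domain $D$, for a finite vocabulary of individual constants and *input predicates* of types $\iota\to\dots\to\iota\to o$. Terms are built by application from these symbols, variables, and *defined* predicate constants. A literal is a term of type $o$, the negation of such a term, or an equality between individuals. A *program* is a finite set of rules
$$\mathsf p\ \mathsf R_1\cdots\mathsf R_n\leftarrow \mathsf L_1,\dots,\mathsf L_m,$$
with $\mathsf p$ defined, the $\mathsf R_i$ distinct variables, and the $\mathsf L_j$ literals. It has *order at most $n$* if its constants have order at most $n$ and its variables have order less than $n$. It is *non-recursive* if its defined constants can be listed so that the bodies for each mention only earlier ones.

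An *interpretation* assigns an element of $A_\pi$ to each defined constant of type $\pi$. We order the *atoms* $\mathsf p\,\vec a$ with the same $\mathsf p$ by their arguments. An interpretation is then a pair $(T,F)$ of disjoint upward closed sets (*upsets*) of atoms, the true and the false ones. Bodies are evaluated by Kleene's truth tables.

**Definition 1.** Let $k\in\mathbb N\cup\{\infty\}$. A type or variable is *small* if its order is at most $k$, and *large* otherwise. An *instance* for $\mathsf p\,\vec a$ is a rule for $\mathsf p$ with values in the spaces $A_\rho$ for its variables, such that the head variables have the values $\vec a$ and the small local variables have exact values. The interpretation $\Psi^k_{\mathsf P}(I)$ makes an atom true if the body of some instance is true in $I$, false if the bodies of all instances are false in $I$, and undefined otherwise.

We write $\Psi=(\Psi_{\mathbf t},\Psi_{\mathbf f})$ for this monotone operator. A fixpoint $(T,F)$ is *stable* if

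- $T$ is the least upset $X$ disjoint from $F$ with $\Psi_{\mathbf t}(X,F)\subseteq X$, and
- $F$ is the greatest upset $Y$ disjoint from $T$ with $Y\subseteq\Psi_{\mathbf f}(T,Y)$.

The *well-founded model* is the least precise stable fixpoint. These are the usual definitions, with each upper bound replaced by its complement. We will handle the model through a variant of the well-founded inductions of Denecker and Vennekens (2007).

**Definition 2.** A *derivation* is a non-decreasing, well-ordered family of interpretations $I_\alpha=(T_\alpha,F_\alpha)$ such that $I_\alpha\le\Psi(J_\alpha)$, where
$$J_\alpha=(T_{<\alpha},F_\alpha),\qquad T_{<\alpha}=\textstyle\bigcup_{\beta<\alpha}T_\beta .$$

**Lemma 2.** *Every member of a derivation lies below the well-founded model, and some derivation ends in that model.*

*Proof.* Let $I^*=(T^*,F^*)$ be stable. We show $I_\alpha\le I^*$ by induction. Let $X$ consist of the atoms of $T^*$ that lie below no atom of $F_\alpha$. It is an upset containing $T_{<\alpha}$, and $(X,F^*\cup F_\alpha)$ is an interpretation above both $(X,F^*)$ and $J_\alpha$. Hence $\Psi_{\mathbf t}(X,F^*)$ is disjoint from $\Psi_{\mathbf f}(J_\alpha)\supseteq F_\alpha$. Being an upset inside $T^*$, it is contained in $X$. Stability gives $T^*\subseteq X$, so $T^*\cap F_\alpha=\emptyset$.

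Now $Y=F^*\cup F_\alpha$ is disjoint from $T^*$ and satisfies $Y\subseteq\Psi_{\mathbf f}(T^*,Y)$, so $F_\alpha\subseteq F^*$. Thus $J_\alpha\le I^*$ and $I_\alpha\le\Psi(I^*)=I^*$.

It remains to build a derivation ending in a stable fixpoint. Let $(T,F)$ be the union of the stages before $\alpha$. Then $(T,F)\le\Psi(T,F)$. Let $F_\alpha$ be the union of all upsets $Y$ disjoint from $T$ with $Y\subseteq\Psi_{\mathbf f}(T,Y)$, and let $T_\alpha=\Psi_{\mathbf t}(T,F_\alpha)$. This extends the derivation.

Eventually $T_\alpha=T$. Then $\Psi_{\mathbf f}(I_\alpha)$ is one of the sets $Y$, so $I_\alpha$ is a fixpoint satisfying the second stability condition. If an upset $X$ is disjoint from $F_\alpha$ and $\Psi_{\mathbf t}(X,F_\alpha)\subseteq X$, then induction gives $T_\beta\subseteq X$ for all $\beta\le\alpha$. This is the first condition. ∎

Suppose a subprogram contains all rules for the defined constants it mentions. Derivations can be restricted to it, and its derivations can be padded with $\bot$. By Lemma 2, its constants have the same well-founded values in both programs. We use this tacitly when combining programs.

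### 2.3 Queries and Logics

From now on, $k$ is finite. A *query* assigns to each database a relation of fixed arity on its domain. A program with a distinguished constant $\mathsf p:\iota\to\dots\to\iota\to o$ *defines* the pair of queries $(Q_{\mathbf t},Q_{\mathbf f})$, where $Q_v$ collects the tuples on which $\mathsf p$ has well-founded value $v$. It *decides* $Q_{\mathbf t}$ if $Q_{\mathbf f}$ is its complement.

A *$k$-formula* is built from equalities of individuals and terms of type $o$ without defined constants, using $\neg$, $\wedge$, and $\exists$ over small types. It is interpreted in the sets $E_\rho$, and its free variables may have any type.

**Definition 3.** For $k\ge1$, $\Gamma_k$ is the class of queries defined by $\exists\vec Z\,\varphi$, where $\varphi$ is a $k$-formula and the variables $\vec Z$ have order at most $k+1$. The class $\Gamma_0$ is defined in the same way, with the additional requirement that $Z_1$ be a well-founded binary relation on $D$.

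On $\mathfrak N=(\mathbb N,0,\mathit{succ})$, with successor as a relation, $\Gamma_k$ is the classical class $\Sigma^{k+1}_1$ for $k\geq 1$. There $\Gamma_0=\Sigma^1_2$, because a $\Pi^1_1$ condition is equivalent to the well-foundedness of a relation recursive in its parameters. These classes have universal sets, so they are not closed under complement (see Hinman 1978).

**Definition 4.** The logic $\mathrm{HFL}_k$ is the following simply typed $\lambda$-calculus. Each small type $\rho$ is a *sort*, denoting $E_\rho$ ordered by equality. The other types are $\mathbf 2$, denoting $\{0<1\}$, and $\eta\to\tau$ with $\tau$ not a sort, denoting the complete lattice of monotone functions. The constants are:

- the individual constants, and all relations between sorts defined by $k$-formulas;
- $\wedge$ and $\vee$, and $\exists$ and $\forall$ over each sort;
- the least and greatest fixpoint operators $\mu,\nu:(\tau\to\tau)\to\tau$, for $\tau$ not a sort.

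Closed terms of type $\iota\to\dots\to\iota\to\mathbf 2$ define the $\mathrm{HFL}_k$ queries.

Thus $\mathrm{HFL}_0$ is higher-order fixpoint logic, without modalities, over the database.

We need to describe approximate elements by two-valued ones of the same order. The *code* of an individual is itself. The code of $a\in A_\pi$ is the pair of relations $(C_{\mathbf t},C_{\mathbf f})$, where $C_v$ holds of the concatenated codes of $\vec x$ just when $a\,\vec x=v$, and of no other tuples.

**Lemma 3.** *Every first-order statement about the database and the spaces $A_\rho$ of small type, using application, truth values, $\le$ and exactness, is expressed on codes by a $k$-formula.*

*Proof.* We use induction on types. The statement $a\,\vec x=v$ is atomic. Order, equality, partial application and exactness are defined from it by quantifying over codes of arguments. A pair is a code if and only if its components are disjoint upsets of tuples of codes. ∎

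**Lemma 4.** *For every $k$-formula $\varphi(\vec Z)$ there is a non-recursive program of rank at most $k$ with a constant $\mathsf q_\varphi$ such that, under $\Psi^k$ and for exact $\vec a$, the well-founded value of $\mathsf q_\varphi\,\vec a$ is the truth value of $\varphi(\mathfrak p(\vec a))$. If all variables of $\varphi$ have order less than $n\ge1$, the program has order at most $n$.*

*Proof.* Introduce a constant for each subformula, with its free variables as arguments. Its single rule has as body the atomic formula itself, ${\sim}(\mathsf q_\psi\,\vec Z)$ for $\neg\psi$, two atoms for a conjunction, or $\mathsf q_\psi\,\vec Z\,Y$ for $\exists Y\psi$. The claim follows by induction, since the well-founded model is a fixpoint and $\mathfrak p$ is surjective and commutes with application. ∎

## 3 Two-Valued Queries

In this section, we show that large local variables are never needed to decide a query. The databases may be finite or infinite.

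**Theorem 1.** *Let $k$ be finite.*

1. *If a program defines $(Q_{\mathbf t},Q_{\mathbf f})$ under $\Psi^k$, then some $\mathrm{HFL}_k$ query $S$ satisfies $Q_{\mathbf t}\subseteq S$ and $S\cap Q_{\mathbf f}=\emptyset$ on every database.*
2. *Every $\mathrm{HFL}_k$ query is decided, under $\Psi^k$ and $\Psi^\infty$, by a program of rank at most $k$.*

*Hence, on any class of databases, the queries decided under $\Psi^k$ are exactly the $\mathrm{HFL}_k$ queries.*

We prove the two parts in the following subsections.

### 3.1 From Programs to Fixpoint Logic

A body is false for all values of a large variable exactly when it is false for $\bot$. Dually, if it is true for some value, then it should be true for a greatest element. The spaces $A_\pi$ have no such element, so we move to square bilattices, which do.

Let $N_\iota=D$, let $N_o=\{0,1\}^2$ with the product order, and let $N_{\rho\to\pi}$ consist of the monotone functions from $N_\rho$ to $N_\pi$. An element $y\in N_\pi$ has two $\{0,1\}$-valued components, $y^{\mathbf t}$ and $y^{\mathbf f}$. After currying, each is an element of an $\mathrm{HFL}_k$ type. The least and greatest elements of $N_\pi$ are $\mathbf 0$ and $\mathbf 1$.

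Bodies can be evaluated in $N$. True and false input facts and equalities have the values $(1,0)$ and $(0,1)$. Negation swaps the components, and the conjunction of $y$ and $z$ is $(y^{\mathbf t}\wedge z^{\mathbf t},\,y^{\mathbf f}\vee z^{\mathbf f})$.

We compare $A$ with $N$ through the two logical relations generated at type $o$ by
$$a\lhd_1y\iff a=\mathbf u\ \text{ or }\ y^{a}=1,\qquad\quad a\lhd_0y\iff a=\mathbf u\ \text{ or }\ y^{\neg a}=0 .$$
Both are preserved by negation and conjunction, and both are downward closed on the left. On the right, $\lhd_1$ is upward closed and $\lhd_0$ is downward closed. For all $a\in A_\pi$ and $y\in N_\pi$,
$$\bot\lhd_1y,\qquad \bot\lhd_0y,\qquad a\lhd_1\mathbf 1,\qquad a\lhd_0\mathbf 0. \tag{1}$$

For small variables we need a value that works for both relations. We define such values together with tests for them, as in the definability argument of Plotkin (1977).

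**Lemma 5.** *For every small type $\rho$ there is a map $a\mapsto\tilde a$ from $A_\rho$ to $N_\rho$, given by $\mathrm{HFL}_k$ terms in the code of $a$, such that $a\lhd_1\tilde a$ and $a\lhd_0\tilde a$.*

*Proof.* We simultaneously define monotone maps $e_a:N_\rho\to\{0,1\}$. For an individual $d$, let $\tilde d=d$ and let $e_d$ test equality with $d$. At predicate types, let
$$\tilde a^{\,v}\,\vec y=\bigvee_{\vec x\,:\,a\vec x=v}\ \bigwedge_i e_{x_i}(y_i),\qquad\quad e_a(y)=\bigwedge_{v}\ \bigwedge_{\vec x\,:\,a\vec x=v}y^{v}\,\tilde x_1\cdots\tilde x_n .$$
These are $\mathrm{HFL}_k$ terms, with quantifiers over codes. We prove the lemma by induction on the type, together with:

(i) if $a\lhd_1y$, then $e_a(y)=1$;

(ii) if $b\lhd_0y$ and $a,b$ are incompatible, then $e_a(y)=0$.

All claims are immediate at $\iota$. At a predicate type, suppose $a\,\vec x=v$. If $\vec x\lhd_1\vec y$, then (i) gives $\tilde a^{\,v}\vec y=1$. If $\vec x\lhd_0\vec y$, note that every $\vec z$ with $a\,\vec z=\neg v$ is incompatible with $\vec x$ in some coordinate, by Lemma 1. So (ii) gives $\tilde a^{\,\neg v}\vec y=0$.

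Claim (i) follows from $x_i\lhd_1\tilde x_i$. For (ii), choose $\vec x$ and $v$ with $a\,\vec x=v$ and $b\,\vec x=\neg v$. Since $x_i\lhd_0\tilde x_i$, the corresponding conjunct of $e_a(y)$ is $0$. ∎

A *choice* for $\mathsf p$ is a rule for $\mathsf p$ with exact values for its small local variables. Let $K$ interpret the defined constants in $N$. For a choice $c$ and $z\in\{\mathbf 0,\mathbf 1\}$, let $\mathrm{body}_c(K,\vec y,z)$ be the value of the body when the head variables are $\vec y$, each chosen value $a$ is replaced by $\tilde a$, and all large local variables are $z$. Define the monotone operator $\Phi=(\Phi_{\mathbf t},\Phi_{\mathbf f})$ by
$$\Phi_{\mathbf t}(K)(\mathsf p)\,\vec y=\bigvee_c\mathrm{body}_c(K,\vec y,\mathbf 1)^{\mathbf t},\qquad \Phi_{\mathbf f}(K)(\mathsf p)\,\vec y=\bigwedge_c\mathrm{body}_c(K,\vec y,\mathbf 0)^{\mathbf f}.$$
By Lemmas 3 and 5, it is given by $\mathrm{HFL}_k$ terms, and these contain no fixpoint operators.

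**Lemma 6.** *For $\varepsilon\in\{0,1\}$, if $J\lhd_\varepsilon K$, then $\Psi(J)\lhd_\varepsilon\Phi(K)$.*

*Proof.* Let $\vec x\lhd_\varepsilon\vec y$. If $\mathsf p\,\vec x$ is true in $\Psi(J)$, take an instance with a true body and let $c$ be its choice. By (1), its large local values are $\lhd_1$-related to $\mathbf 1$ and $\lhd_0$-related to $\mathbf 0$. So the disjunct of $\Phi_{\mathbf t}$ for $c$ is $1$ if $\varepsilon=1$, and the conjunct of $\Phi_{\mathbf f}$ for $c$ is $0$ if $\varepsilon=0$.

If $\mathsf p\,\vec x$ is false in $\Psi(J)$, complete each choice by giving the large local variables the value $\bot$. The resulting bodies are false. By (1), every conjunct of $\Phi_{\mathbf f}$ is $1$ if $\varepsilon=1$, and every disjunct of $\Phi_{\mathbf t}$ is $0$ if $\varepsilon=0$. ∎

*Proof of Theorem 1(1).* We form the alternating fixpoint (Van Gelder 1993). Put $G(X)=\nu Y'.\,\Phi_{\mathbf f}(X,Y')$. Let $X$ be the least fixpoint of $X\mapsto\mu X'.\,\Phi_{\mathbf t}(X',G(X))$, and let $Y=G(X)$. Then
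$$X=\mu X'.\,\Phi_{\mathbf t}(X',Y),\qquad Y=\nu Y'.\,\Phi_{\mathbf f}(X,Y').$$
Simultaneous fixpoints reduce to nested ones, so the components of $X$ are definable in $\mathrm{HFL}_k$.

We show by induction that $I_\alpha\lhd_\varepsilon(X,Y)$ along every derivation. It suffices to show $J_\alpha\lhd_\varepsilon(X,Y)$, since then $I_\alpha\le\Psi(J_\alpha)\lhd_\varepsilon\Phi(X,Y)=(X,Y)$. The induction hypothesis takes care of the atoms in $T_{<\alpha}$.

For $\varepsilon=1$, let $Y_0(\mathsf p)\,\vec y=1$ just when $\mathsf p\,\vec x\in F_\alpha$ for some $\vec x\lhd_1\vec y$. This is monotone in $\vec y$, and $J_\alpha\lhd_1(X,Y_0)$. Lemma 6 gives $I_\alpha\lhd_1\Phi(X,Y_0)$, whence $Y_0\le\Phi_{\mathbf f}(X,Y_0)$. Thus $Y_0\le Y$, and $J_\alpha\lhd_1(X,Y)$.

For $\varepsilon=0$, let $X_0(\mathsf p)\,\vec y=0$ just when $\mathsf p\,\vec x\in F_\alpha$ for some $\vec x\lhd_0\vec y$. This is monotone in $\vec y$, and $J_\alpha\lhd_0(X_0,Y)$. Lemma 6 gives $\Phi_{\mathbf t}(X_0,Y)\le X_0$. Thus $X\le X_0$, and $J_\alpha\lhd_0(X,Y)$.

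By Lemma 2, both relations hold between the well-founded model and $(X,Y)$. Let $S=X(\mathsf p)$ for the distinguished constant $\mathsf p$. Then $\lhd_1$ gives $Q_{\mathbf t}\subseteq S$, and $\lhd_0$ gives $S\cap Q_{\mathbf f}=\emptyset$. ∎

**Example 1.** Consider again $\mathsf p\leftarrow\mathsf R,\ {\sim}\mathsf R$. For $k=0$, the operator $\Phi_{\mathbf t}$ substitutes $(1,1)$ for $\mathsf R$. So $S$ holds, and $\mathsf p$ cannot be false. For $k=1$, it substitutes $(1,0)$ and $(0,1)$, and $S$ fails.

### 3.2 From Fixpoint Logic to Programs

For the converse, we must compute nested least and greatest fixpoints without leaving the output undefined. We translate $\mathrm{HFL}_k$ types to program types by sending the sort $\rho$ to $\rho$ and $\mathbf 2$ to $o$.

Define logical relations $\prec_{\mathbf t}$ and $\prec_{\mathbf f}$ as follows. At a sort, $m\prec_va$ means that $a$ is exact and $\mathfrak p(a)=m$. At $\mathbf 2$,
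$$m\prec_{\mathbf t}a\iff(m=1\Rightarrow a=\mathbf t),\qquad m\prec_{\mathbf f}a\iff(m=0\Rightarrow a=\mathbf f).$$
Both are upward closed on the right. A closed term is *programmable* if some program of rank at most $k$ has a constant whose well-founded value, on every database, is related to the value of the term by both relations. For a query, this says that the program decides it.

**Lemma 7.** *Every constant of $\mathrm{HFL}_k$ whose type is not a sort is programmable.*

*Proof.* Lemma 4 handles relations. Conjunction and disjunction have their usual rules. For the quantifiers, use
$$\mathsf{ex}\ Q\leftarrow Q\,Z,\qquad \mathsf{cex}\ Q\leftarrow{\sim}(Q\,Z),\qquad \mathsf{all}\ Q\leftarrow{\sim}(\mathsf{cex}\ Q).$$
These are correct because $Z$ is small, every exact element is related to its projection, and $\mathfrak p$ is surjective.

For the fixpoint operators, use
$$\begin{aligned}
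\mathsf{mu}\ G\ \vec Y&\leftarrow G\,(\mathsf{mu}\ G)\,\vec Y, &\qquad \mathsf{neg}\ H\ \vec Y&\leftarrow{\sim}(H\,\vec Y),\\
\mathsf{co}\ G\ \vec Y&\leftarrow{\sim}\big(G\,(\mathsf{neg}\,(\mathsf{co}\ G))\,\vec Y\big), & \mathsf{nu}\ G\ \vec Y&\leftarrow{\sim}(\mathsf{co}\ G\ \vec Y).
\end{aligned}$$
In the well-founded model, $\mathsf{mu}\,g$ and $\mathsf{nu}\,g$ are fixpoints of $g$. If $h\prec_{\mathbf t}g$, then $\{m: m\prec_{\mathbf t}\mathsf{mu}\,g\}$ is closed under $h$ and arbitrary joins, so it contains $\mu h$. Dually, $h\prec_{\mathbf f}g$ implies $\nu h\prec_{\mathbf f}\mathsf{nu}\,g$.

For the two remaining relations, it suffices to show that the following atoms are false:

- $\mathsf{mu}\,g\,\vec a$, where $h\prec_{\mathbf f}g$, $\vec m\prec_{\mathbf f}\vec a$ and $(\mu h)\,\vec m=0$ for some $h,\vec m$;
- $\mathsf{co}\,g\,\vec a$, where $h\prec_{\mathbf t}g$, $\vec m\prec_{\mathbf t}\vec a$ and $(\nu h)\,\vec m=1$ for some $h,\vec m$.

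They form an upset $U$. Let $I_0$ interpret $\mathsf{neg}$ as pointwise negation and the other constants as $\bot$. Let $I_1$ additionally make $U$ false, so that $J_1=I_1$.

By construction, $h\prec_{\mathbf f}g$ implies $\mu h\prec_{\mathbf f}I_1(\mathsf{mu})\,g$, and hence
$$\mu h=h(\mu h)\ \prec_{\mathbf f}\ g\,(I_1(\mathsf{mu})\,g).$$
Likewise, $h\prec_{\mathbf t}g$ implies $\nu h\prec_{\mathbf t}b$ for $b=I_1(\mathsf{neg})(I_1(\mathsf{co})\,g)$, and hence $\nu h\prec_{\mathbf t}g\,b$. So the body for every atom of $U$ is false in $J_1$. Thus $(I_0,I_1)$ is a derivation, and Lemma 2 applies. ∎

*Proof of Theorem 1(2).* Let $e$ be a term whose type is not a sort, with free variables among $\vec Z$. We show by induction on $e$ that $\lambda\vec Z.e$ is programmable by a constant $\mathsf p_e$. For an abstraction, this is the induction hypothesis. For a variable $Z_i$, a constant programmed by $\mathsf c$, or an application $e_1e_2$, we give $\mathsf p_e\,\vec Z\,\vec Y$ the single body
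$$Z_i\,\vec Y,\qquad \mathsf c\,\vec Y,\qquad\text{or}\qquad \mathsf p_{e_1}\vec Z\,(\mathsf p_{e_2}\vec Z)\,\vec Y .$$
If the type of $e_2$ is a sort, then $e_2$ is a variable or an individual constant, and we write it in place of $\mathsf p_{e_2}\vec Z$. These rules have no local variables, and head and body have equal well-founded values. Logical relations are preserved by application, which completes the induction. ∎

## 4 The Collapse on Infinite Databases

Large local variables can still make atoms true. In this section, we determine how much they can establish.

**Theorem 2.** *Let $k$ be finite, and consider only infinite databases. If a program of any order defines $(Q_{\mathbf t},Q_{\mathbf f})$ under $\Psi^k$, then both queries are in $\Gamma_k$. Conversely, every query in $\Gamma_k$ is $Q_{\mathbf t}$, under $\Psi^k$, for a program of order at most $k+2$.*

### 4.1 Frames and Certificates

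The upper bound follows the pattern of absoluteness proofs in set theory: we replace a derivation by a copy of bounded cardinality, obtained from the Löwenheim–Skolem theorem. The difficulty is soundness. A structure that merely satisfies some first-order axioms may omit most monotone functions, and we must show that a derivation inside it still yields a real one.

Fix a program and a database. Let $\Theta$ be a finite set of types containing $\iota$, $o$ and the types of all their symbols, and containing $\rho$ and $\pi$ whenever it contains $\rho\to\pi$.

**Definition 5.** A *frame* consists of sets $B_\rho$ for $\rho\in\Theta$, application maps $B_{\rho\to\pi}\times B_\rho\to B_\pi$, and an element $r^B$ for each input predicate $r$, such that:

1. $B_o=A_o$, and for small $\rho$ we have $B_\rho=A_\rho$ with the real application;
2. $r^B\,\vec d$ is the value of $r$ at $\vec d$, and each $B_\pi$ has an element $\bot$ with $\bot\,\vec x=\mathbf u$ for all $\vec x$;
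3. if $b\in B_\pi$ and $\vec x,\vec y$ are compatible, then so are $b\,\vec x$ and $b\,\vec y$.

Here compatibility is defined as in Section 2.1, with arguments taken from the frame.

Let $\sqsubseteq$ be the logical relation between $B$ and $A$ generated by $\le$ at type $o$. It is upward closed on the right, and $\bot\sqsubseteq a$ for all $a$. An induction on types shows that it coincides with $\le$ at small types.

**Lemma 8.** *For every $b\in B_\pi$ there is $\hat b\in A_\pi$ such that*
$$\hat b\,\vec a=v\iff b\,\vec x=v\ \text{ for some }\vec x\sqsubseteq\vec a . \tag{2}$$
*In particular, $b\sqsubseteq\hat b$.*

*Proof.* Put $\hat d=d$ for individuals. We prove the lemma by induction on types, together with the claim that $b\sqsubseteq a$ and $c\sqsubseteq a$ imply that $b,c$ are compatible. The claim is trivial at $\iota$.

If $\vec x\sqsubseteq\vec a$ and $\vec y\sqsubseteq\vec a$, then $\vec x,\vec y$ are compatible by the induction hypothesis. Condition 3 shows that (2) never assigns two values. The function so defined is monotone because $\sqsubseteq$ is upward closed.

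For the claim, take any $\vec x$ in the frame. Since $x_i\sqsubseteq\hat x_i$, both $b\,\vec x$ and $c\,\vec x$ lie below $a\,\hat x_1\cdots\hat x_n$. ∎

A *frame interpretation* $j$ assigns elements of the frame to the defined constants, and $\hat\jmath$ is obtained by applying Lemma 8 to each of them. Reading Definition 1 in the frame gives a value $\Psi_B(j)(z)\in A_o$ for each *frame atom* $z=\mathsf p\,\vec x$.

**Lemma 9.** *If $\vec x\sqsubseteq\vec a$, then $\Psi_B(j)(\mathsf p\,\vec x)\le\Psi(\hat\jmath)(\mathsf p\,\vec a)$.*

*Proof.* Since $j\sqsubseteq\hat\jmath$, the value of a body in the frame is below its value in $A$ whenever the variables have $\sqsubseteq$-related values.

Given a frame instance with a true body, keep its small local values and replace each large local value $b$ by $\hat b$. This yields an instance for $\mathsf p\,\vec a$ with a true body.

Suppose all frame instances have false bodies. Given an instance for $\mathsf p\,\vec a$, keep its small local values and replace the large ones by $\bot$. This yields a related frame instance for $\mathsf p\,\vec x$, so the given body is false. ∎

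The last step is where exactness matters: $\bot$ is not available to a variable restricted to exact elements. For this reason a frame must contain the small spaces in full.

**Definition 6.** A *certificate* consists of a frame, a well-ordered set $W$, and frame interpretations $i_\alpha,j_\alpha$ for $\alpha\in W$, such that for every frame atom $z$:

1. $i_\beta(z)\le i_\alpha(z)$ whenever $\beta<\alpha$;
2. $j_\alpha(z)=\mathbf t$ if and only if $i_\beta(z)=\mathbf t$ for some $\beta<\alpha$, and $j_\alpha(z)=\mathbf f$ if and only if $i_\alpha(z)=\mathbf f$;
3. $i_\alpha(z)\le\Psi_B(j_\alpha)(z)$.

Let $\sigma_0=\iota$ and $\sigma_{n+1}=\sigma_n\to o$, and put $\kappa=|E_{\sigma_k}|$.

**Proposition 1.** *Let $D$ be infinite and let $\vec d$ be individuals. The atom $\mathsf p\,\vec d$ has well-founded value $v$ if and only if $i_\alpha(\mathsf p\,\vec d)=v$ for some $\alpha$ in a certificate all of whose sets have cardinality at most $\kappa$.*

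*Proof.* Given a certificate, put $I_\alpha=\hat\imath_\alpha$. By (2), condition 1 makes this family non-decreasing, and condition 2 gives $\hat\jmath_\alpha=J_\alpha$. If $\mathsf q\,\vec a$ has value $v$ in $I_\alpha$, then $i_\alpha(\mathsf q\,\vec x)=v$ for some $\vec x\sqsubseteq\vec a$. By condition 3 and Lemma 9, $\mathsf q\,\vec a$ has value $v$ in $\Psi(J_\alpha)$. So the family is a derivation, and Lemma 2 gives the "if" direction.

Conversely, the spaces $A_\rho$ form a frame by Lemma 1, and a derivation ending in the well-founded model makes this frame a certificate. View it as a many-sorted first-order structure. Its finite language has application, the truth values, the database symbols, exactness on the small sorts, the order of $W$, and the functions $\alpha\mapsto i_\alpha(\mathsf q)$ and $\alpha\mapsto j_\alpha(\mathsf q)$.

As $D$ is infinite, every small space has cardinality at most $\kappa$. Take an elementary substructure of cardinality at most $\kappa$ containing the small spaces, $A_o$, and the last element of $W$. It satisfies condition 1 of Definition 5, and its stages are well-ordered. All other conditions of Definitions 5 and 6 are first-order, so it is the required certificate. ∎

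### 4.2 The Two Bounds

*Proof of Theorem 2.* For the upper bound, we express the condition of Proposition 1. Represent elements of small types by their codes. Represent $W$ and the large sets $B_\rho$ by subsets of $E_{\sigma_k}$; for $k=0$, three distinct individuals serve as truth values. A certificate then consists of finitely many relations between objects of order at most $k$, so it can be existentially quantified at order $k+1$. By Lemma 3, all requirements except the well-foundedness of $W$ are expressed by a $k$-formula. This settles $k=0$.

For $k\ge1$, since $D$ is infinite, $W$ is ill-founded if and only if some $Z:\iota\to\sigma_k$ satisfies $\forall d\,\exists d'\ (Z\,d'<_WZ\,d)$. The variable $Z$ has order $k$, so this is a $k$-formula too.

For the lower bound with $k\ge1$, let the query be $\exists\vec Z\,\varphi(\vec Z,\vec X)$. Add the rule
$$\mathsf p\,\vec X\leftarrow\mathsf q_\varphi\,\vec Z\,\vec X$$
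to the program of Lemma 4. By Lemma 1(2) and monotonicity, this body is true in some instance if and only if it is true for some exact values of $\vec Z$. That happens precisely when the query holds.

For $k=0$, we also add the literal ${\sim}(\mathsf{ill}\ Z_1)$ to the body, with the rules
$$\begin{aligned}
\mathsf{acc}\ R\ X&\leftarrow{\sim}(\mathsf{blocked}\ R\ X),\\
\mathsf{blocked}\ R\ X&\leftarrow R\ Y\ X,\ {\sim}(\mathsf{acc}\ R\ Y),\\
\mathsf{ill}\ R&\leftarrow{\sim}(\mathsf{acc}\ R\ X).
\end{aligned}$$
It remains to check that, for exact $R$, the atom $\mathsf{ill}\,R$ is false just when $R$ is well-founded. If $R$ is well-founded, induction along $R$ makes every $\mathsf{acc}\,R\,x$ true.

Otherwise, let $C\neq\emptyset$ be the set of starting points of infinite descending chains. Suppose $\mathsf{acc}\,R\,x\in T_\alpha$ in a derivation, with $x\in C$ and $\alpha$ least. Then $\mathsf{blocked}\,R\,x\in F_\alpha\subseteq\Psi_{\mathbf f}(J_\alpha)$. For a predecessor $y\in C$ of $x$, this forces $\mathsf{acc}\,R\,y\in T_{<\alpha}$, a contradiction. So $\mathsf{ill}\,R$ is not false.

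In both cases, the program has order at most $k+2$. ∎

## 5 Comparing the Approximators

In this section, we show that on infinite databases the two restrictions found so far are the only ones. We then return to $\Psi^0$ and $\Psi^\infty$. The next theorem is similar in form to that of Burgess (2003) on Henkin sentences and their contraries.

**Theorem 3.** *Let $k$ be finite, and fix a class of infinite databases. A pair $(Q_{\mathbf t},Q_{\mathbf f})$ of queries on this class is defined by some program under $\Psi^k$ if and only if both queries are in $\Gamma_k$ and some $\mathrm{HFL}_k$ query contains $Q_{\mathbf t}$ and is disjoint from $Q_{\mathbf f}$.*

*Proof.* Necessity follows from Theorems 1 and 2. For sufficiency, the same theorems provide programs, with disjoint sets of defined constants, in which $\mathsf a$ is true exactly on $Q_{\mathbf t}$, $\mathsf b$ is true exactly on $Q_{\mathbf f}$, and $\mathsf s$ decides the separating query. Add
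$$\mathsf p\,\vec X\leftarrow\mathsf s\,\vec X,\ \mathsf a\,\vec X;\qquad \mathsf p\,\vec X\leftarrow\mathsf w,\ {\sim}(\mathsf b\,\vec X);\qquad \mathsf w\leftarrow{\sim}\mathsf w .$$
The first body is true exactly on $Q_{\mathbf t}$ and is false on $Q_{\mathbf f}$. Since $\mathsf w$ is undefined, the second body is never true and is false exactly on $Q_{\mathbf f}$. ∎

For the older approximator, we obtain the following.

**Corollary 1.** *Consider programs under $\Psi^0$.*

1. *For every $n\ge2$, the sets $Q_{\mathbf t}$ defined over $\mathfrak N$ by programs of order at most $n$ are exactly the $\Sigma^1_2$ sets.*
2. *The sets decided over $\mathfrak N$ form a proper subclass of $\Delta^1_2$.*
3. *On any class of databases, a query decided by a non-recursive program is first-order definable.*

*Proof.* Theorem 2 gives (1) and the inclusion in (2). For properness, effectively enumerate the closed $\mathrm{HFL}_0$ terms defining sets $S_0,S_1,\dots\subseteq\mathbb N$. Our translations are effective, so $\Sigma^1_2$ definitions of $S_n$ and its complement can be computed from $n$. Hence $\{n:n\notin S_n\}$ is $\Delta^1_2$, and by Theorem 1 no program decides it.

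For (3), the equation $(X,Y)=\Phi(X,Y)$ of Section 3.1 can be solved by successive substitution. So $S$ is given by an $\mathrm{HFL}_0$ term without $\mu$ and $\nu$. The long $\beta$-normal form of this term is a first-order definition. ∎

Part (2) shows that the separation condition cannot be dropped from Theorem 3. We can now answer the question from the introduction.

**Corollary 2.** *For every finite $k$, there is a set decided over $\mathfrak N$ under $\Psi^\infty$ by a non-recursive program of rank $k+1$ that is not $Q_{\mathbf t}$ for any program under $\Psi^k$. In particular, it is not $Q_{\mathbf t}$ under $\Psi^\infty$ for any program of rank at most $k$, whatever its order.*

*Proof.* Take a set in $\Gamma_k$ whose complement is not in $\Gamma_k$. The complement is defined by a $(k+1)$-formula. Apply Lemma 4 with $k+1$ in place of $k$, and Theorem 2. ∎

We close with two examples in which the difference can be seen directly.

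**Example 2.** Three-colourability is expressed by a $1$-formula. By Lemma 4, a non-recursive second-order program decides it under $\Psi^\infty$. It is not first-order definable on finite graphs. By Corollary 1(3), no non-recursive program of any order decides it on finite graphs under $\Psi^0$.

**Example 3.** Over $\mathfrak N$, the continuum hypothesis is expressed by a $2$-formula. So under $\Psi^\infty$, a non-recursive third-order program has a propositional atom that is true if the hypothesis holds and false otherwise. This cannot happen under $\Psi^0$. There, the statements that the atom is true and that it is false are provably equivalent to $\Sigma^1_2$ sentences. By the absoluteness theorem of Shoenfield (1961), such sentences have the same truth value in a model of ZFC, its constructible universe, and its forcing extensions.

## 6 Conclusion

We determined what restricting local variables to exact elements contributes to the well-founded semantics, as far as relations on individuals are concerned. Without the restriction, programs decide exactly the queries of higher-order fixpoint logic, and over the natural numbers their consequences remain $\Sigma^1_2$ at all orders. With it, each further order of local variables defines new sets of numbers, which predicates of higher order cannot supply. The revised approximator of Pollaci et al. is therefore a proper gain in expressive power.

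Two directions remain for future work. Theorem 1 covers finite databases, but Theorems 2 and 3 do not, and we have not characterized the three-valued queries there. Moreover, exactness also serves to select the exact stable models. That condition ranges over exact arguments of every order occurring in the program, so our certificates do not bound its complexity in terms of the rank.
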